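\documentclass[10pt,a4paper]{article}
\usepackage[hmargin=2cm,vmargin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\RL}{\operatorname{RL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Can any learner beat halving on halfspaces? Littlestone dimensions of linear classifiers on every finite domain}
\author{Claude}
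\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The halving algorithm learns a finite class $H$ with at most $\log_2|H|$ mistakes. The optimal mistake bound, the Littlestone dimension, can be far smaller. We show that this never happens for the class of all halfspaces on a finite set of points, however the points are placed. In every fixed dimension the Littlestone dimension is $\log_2|H|-O(\sqrt{\log|H|})$, uniformly over all point sets. For threshold functions on $\{0,1\}^n$ it is $(1-o(1))n^2$, which closes the factor of two left by Maass and Tur\'an. For arbitrary point sets in arbitrary dimension, halving is optimal up to an absolute constant factor, even among randomised learners that are told the order of the points in advance. This last bound is expressed through the linear matroid of the points, and so the Littlestone dimension of halfspaces can be approximated within a constant factor in polynomial time. The three adversaries are built from almost totally ordered families of hyperplanes, from a rank statistic with bounded independence, and from a zonotopal tiling with a transport inequality.
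\end{abstract}

\noindent\textbf{Keywords:} Online learning; Littlestone dimension; Halving algorithm; Halfspaces; Hyperplane arrangements

\section{Introduction}

A scoring rule compares a weighted sum of features with a threshold, and such rules have been trained one example at a time since the perceptron. When the features take finitely many values, the rule is a halfspace restricted to a finite set of points. This set may be a Boolean cube or a grid, but it may equally be a catalogue of items with no regular structure. We ask how many mistakes an adversary can force on such a set.

The optimal deterministic mistake bound of a class $H$ is its Littlestone dimension $\Ldim(H)$, and predicting by majority vote shows that $\Ldim(H)\le\log_2|H|$ \cite{littlestone}. This counting bound can be very weak: any number of singletons can be learned with one mistake. Daga and Ramu \cite{daga} recently computed the dimension exactly for intervals, for unions of intervals, and for binary sequences with an even switch budget $k$. For fixed $k$ their values stay within a constant of the counting bound. The sequences of length $N$ with at most $k$ switches are exactly the halfspaces on the points $(1,i,\dots,i^k)$, $1\le i\le N$, of the moment curve.

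We show that the accuracy of counting does not depend on that curve. It holds for halfspaces on every domain. The difficulty is that an adversary needs points that split the remaining concepts evenly, and many version spaces have no such point. For example, halfplanes realise all singletons on the vertices of a convex polygon. The adversary must avoid such positions whatever labels are chosen, without the help of a natural order or coordinate system.

\paragraph{Notation.} We write $\lg=\log_2$ and $[m]=\{1,\dots,m\}$, and $\avg$ is the uniform average. For a finite list $X$ of nonzero vectors in $\R^d$, let
\[
H(X)=\{x\mapsto\sgn w(x):\ w\text{ is a linear functional with no zero on }X\}.
\]
Deleting a vector parallel to another changes neither the size nor the Littlestone dimension of this class. A \emph{domain} is therefore a nonempty finite set of nonzero, pairwise non-parallel vectors. Affine halfspaces are obtained by appending a coordinate $1$, and balls or polynomial threshold functions by the usual feature maps. The class of affine halfspaces on $\{0,1\}^n$ is denoted by $T_n$.

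\paragraph{Main results.} In fixed dimension, counting gives the leading term on every domain.

\begin{theorem}\label{thm:fixed}
For every $d$ there is a constant $C_d$ such that every domain $X\subset\R^d$ satisfies
\[
\lg|H(X)|-C_d\sqrt{\lg|H(X)|}\ \le\ \Ldim(H(X))\ \le\ \lg|H(X)|.
\]
\end{theorem}

It also gives the leading term on the Boolean cube, where the dimension grows. The classical bounds there are $\binom n2$ and $n^2$ \cite{maass}.

\begin{theorem}\label{thm:cube}
$\Ldim(T_n)=(1-o(1))\,n^2$ as $n\to\infty$.
\end{theorem}

\paragraph{Arbitrary dimension.} Let $X$ be a domain spanning $\R^d$, and put $V_0=\{0\}$. While $V_{i-1}\ne\R^d$, choose a subspace $V_i\supsetneq V_{i-1}$ that maximises
\[
\mu_i=\frac{|X_i|}{n_i},\qquad\text{where}\quad X_i=X\cap(V_i\setminus V_{i-1}),\quad n_i=\dim V_i-\dim V_{i-1}.
\]
Ties may be broken arbitrarily. We call the sets $X_i$ the \emph{layers} of $X$; up to ties they form the principal partition of its matroid. Define
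\[
\Phi(X)=\sum_i n_i\lg(e\mu_i).
\]

\begin{theorem}\label{thm:all}
There is an absolute constant $c>0$ such that, for every $d$ and every domain $X$ spanning $\R^d$,
\[
c\,\Phi(X)\le\Ldim(H(X))\le\lg|H(X)|\le\Phi(X).
\]
Moreover, $X$ has an ordering on which every randomised learner, even one that knows the ordering, makes at least $c\,\Phi(X)$ expected mistakes for some target in $H(X)$.
\end{theorem}

Let $\RL(H)$ be the optimal expected mistake bound of a randomised learner \cite{filmus}.

\begin{corollary}\label{cor:main}
\begin{enumerate}[label=(\alph*)]
\item $\RL(H(X))=\frac12\lg|H(X)|-O_d(\sqrt{\lg|H(X)|})$, and $\RL(T_n)=(\frac12-o(1))n^2$.
\item If $X\subset\R^d$ is a domain of $N\ge d$ vectors, any $d$ of them independent, then $\Ldim(H(X))=\Theta(d\lg(eN/d))$, with absolute constants.
\item Given the coordinates of a rational domain $X$, one can approximate $\Ldim(H(X))$ within an absolute constant factor in polynomial time.
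\end{enumerate}
\end{corollary}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} collects the basic tools. Theorem~\ref{thm:fixed} is proved in Sections~\ref{sec:spread} and~\ref{sec:reduce}, Theorem~\ref{thm:cube} in Section~\ref{sec:cube}, and Theorem~\ref{thm:all} in Section~\ref{sec:all}. The three proofs can be read independently. Section~\ref{sec:impl} derives the corollary, and Section~\ref{sec:concl} states what remains open.

\section{Related work}\label{sec:related}

Table~\ref{tab:prior} compares the closest earlier results with ours.

\begin{table}[!htbp]
\centering\small
\caption{Closest earlier results and what is added here.}\label{tab:prior}
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
\textbf{Work} & \textbf{Key finding} & \textbf{Added here}\\ \hline
Daga and Ramu \cite{daga} & Exact dimension on the moment curve of even degree & Leading term on every domain of fixed dimension\\ \hline
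Maass and Tur\'an \cite{maass} & Between $\binom n2$ and $n^2$ on the cube; order of growth on grids & Leading term on the cube; order of growth on every domain\\ \hline
Zuev \cite{zuev} & $\lg|T_n|=(1-o(1))n^2$ & A complete mistake tree of this depth\\ \hline
Manurangsi and Rubinstein \cite{manurangsi} & Conditional hardness of approximating $\Ldim$ for general classes & Constant-factor approximation for halfspaces\\ \hline
Chase et al.\ \cite{chase} & A known order can reduce the mistake bound to $O(\sqrt{\Ldim})$ & For halfspaces it saves only a constant factor\\ \hline
\end{tabularx}
\end{table}

\subsection{Lower bounds for halfspaces}

Earlier adversaries rely on the structure of a particular domain. Those of \cite{daga} use the order of the points along a curve, and those of \cite{maass} use the coordinates of a grid. For the vectors $e_i-e_j$, whose halfspaces are rankings, the theorem of Kahn and Saks \cite{kahn} supplies a balanced question in every version space. In the statistical model, Long \cite{long} and Balcan and Long \cite{balcan} proved tight sample-size lower bounds for uniform and log-concave distributions. The model in which the order is announced in advance is due to Ben-David, Kushilevitz and Mansour \cite{bendavid}.

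\subsection{Sources of the methods}

Section~\ref{sec:spread} extends to higher dimensions the method that Pach, Rubin and Tardos \cite{pach} developed for crossing families in the plane. Working with posets that have few incomparable pairs, cutting them into ordered blocks, and averaging over the blocks are their ideas. Our starting configuration is a variant of the semi-algebraic regularity lemma \cite{fox}, obtained from Matou\v{s}ek's partition theorem \cite{matousek}. Section~\ref{sec:cube} uses the fact that bounded independence fools functions of halfspaces \cite{dgjsv,gowz}. Section~\ref{sec:all} compares Bayes error with information gain, as did Haussler, Kearns and Schapire \cite{hks}. It also uses Forster's normalisation \cite{forster}, the classical duality between arrangements and zonotopal tilings, and Talagrand's transport inequality \cite{talagrand}.

\subsection{Research gaps and contributions}

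We know of no earlier lower bound that matches the counting bound on all domains, or on all domains in general position. We also know of no earlier determination of the leading constant on the Boolean cube. Theorems~\ref{thm:fixed} and~\ref{thm:all} fill the first gap, and Theorem~\ref{thm:cube} fills the second.

\section{Preliminaries}\label{sec:prelim}

\begin{fact}[\cite{littlestone}]\label{fact:rec}
A finite nonempty class $H$ has $\Ldim(H)\ge t+1$ exactly when some point splits it into two nonempty subclasses of dimension at least $t$. The dimension is monotone under inclusion, and $0\le\Ldim(H)\le\lg|H|$.
\end{fact}

Let $X$ be an ordered list of nonzero vectors. A sublist $S$, possibly empty, is \emph{unbroken} if no $y\in X$ lies in the span of the members of $S$ that come after $y$. These are the sets containing no broken circuit, and they are linearly independent.

\begin{fact}[Counting chambers; see \cite{stanley}]\label{fact:count}
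\begin{enumerate}[label=(\roman*)]
\item Any $t\ge1$ linear forms on a space of dimension $p\ge1$ take at most $2t^{p-1}$ patterns of nonzero signs. Any $t\ge0$ affine functions on $\R^k$ take at most $(e(t+k)/k)^k$ such patterns.
\item (Whitney, Zaslavsky) For every ordering of $X$, the number of unbroken sublists equals $|H(X)|$.
\end{enumerate}
\end{fact}

In a domain all singletons are unbroken, so $|H(X)|>|X|$.

\begin{definition}[Search trees]
A \emph{$\kappa$-ary search tree} of depth $0$ is a single concept, its leaf. One of depth $D+1$ consists of $\kappa$-ary search trees $S_1,\dots,S_\kappa$ of depth $D$ and points $x_1,\dots,x_{\kappa-1}$ such that every leaf of $S_s$ labels $x_u$ positively if $s\le u$ and negatively if $s>u$.
\end{definition}

\begin{lemma}\label{lem:tree}
Let a class $H$ contain the leaves of a $\kappa$-ary search tree of depth $D$, where $\kappa\ge2$ is a power of two.
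\begin{enumerate}[label=(\alph*)]
\item $\Ldim(H)\ge D\lg\kappa$.
\item The tree can be pruned to any smaller arity or depth. The negations of its leaves also form a $\kappa$-ary search tree of depth $D$.
\item If the leaves are coloured with two colours, one colour class contains a $(\kappa/2)$-ary search tree of depth $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), run a binary search among the children at each level. For (b), keep children $s_1<\dots<s_j$ together with $x_{s_1},\dots,x_{s_{j-1}}$, or replace subtrees by single leaves. After negation, reverse the order of the children and of the points. For (c), apply induction to each child and keep the more frequent colour.
\end{proof}

\section{From spread sets to search trees}\label{sec:spread}

In this section and the next, $d$ is fixed and $C$ denotes constants that depend only on $d$. Let $1\le r<d$. A domain $A\subset\R^{r+1}$ is \emph{$\eps$-spread} if no linear hyperplane contains more than $\eps|A|$ of its points. For $\mathbf a=(a_1,\dots,a_r)\in A^r$ put
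\[
w_{\mathbf a}(x)=\det(a_1,\dots,a_r,x).
\]
By a small perturbation, fix a concept $h_{\mathbf a}\in H(A)$ that agrees with $\sgn w_{\mathbf a}$ wherever this sign is nonzero. When a position $i$ is understood, $w_{a,\tau}$ refers to the tuple with $a$ in position $i$ and the entries of $\tau$ in the other positions.

\begin{definition}[Systems]
A \emph{system of size $m$} is a sequence $\mathcal A=(A_1,\dots,A_r)$ of $m$-element subsets of $A$ for which some vector $z$ has $w_{\mathbf a}(z)>0$ for all $\mathbf a\in\prod_iA_i$. Its \emph{concepts} are the corresponding $h_{\mathbf a}$. For $a,b\in A_i$ write
\[
a\prec b\quad\text{if}\quad w_{a,\tau}(b)>0\ \text{ for all }\tau\in\prod_{j\ne i}A_j .
\]
An ordered pair of distinct elements of $A_i$ is \emph{tangled} if neither $a\prec b$ nor $b\prec a$. The system is \emph{$\eps$-tangled} if its $r$ sets have at most $\eps m^2$ tangled pairs in total.
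\end{definition}

For fixed $\tau$, the form $(a,b)\mapsto w_{a,\tau}(b)$ is an area form on the plane $\R^{r+1}/\spn\tau$. The condition on $z$ puts $A_i$ in an open half of this plane, where the sign of the form compares angles. Hence $\prec$ is a strict partial order on each $A_i$. Passing to subsets creates no new tangled pairs.

\begin{fact}[Partition theorem \cite{matousek}]\label{fact:part}
Let $n\ge2$ and $2\le m<N$. Every set of $N$ points in $\R^n$ can be partitioned into parts $P$ with $m\le|P|<2m$, each contained in a relatively open simplex $\Delta_P$ (possibly unbounded or of lower dimension), so that every hyperplane crosses $O_n((N/m)^{1-1/n})$ of the simplices. Here a hyperplane crosses a set if it meets the set without containing it.
\end{fact}

\begin{lemma}[First system]\label{lem:start}
Let $A$ be $\eps$-spread, with $\eps$ sufficiently small in terms of $d$ and $\eps^{r+1}|A|\ge2$. Then $A$ has a $C\eps$-tangled system of size $m=\lceil\eps^{r+1}|A|\rceil$.
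\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:part} in $\R^{r+1}$. Draw parts $P_1,\dots,P_r$ independently, each with probability proportional to its size. A given hyperplane crosses the simplex of a random part with probability at most $C(m/|A|)^{1/(r+1)}\le C\eps$.

\emph{Signs of multilinear forms.} We claim that a fixed multilinear form $f$ in $p\le r$ vector variables has constant sign, in $\{-1,0,1\}$, on $P_1\times\dots\times P_p$ with probability at least $1-C\eps$.

For each part $P$ choose a list $U_P$ of $C$ points of $\Delta_P$ whose convex hull contains $P$. To obtain it, intersect $\Delta_P$ with a large cube and shrink the resulting polytope slightly. Fix a variable $i$, and for each $j\ne i$ substitute the point in a fixed position of the list $U_{P_j}$. This leaves a linear form that is independent of $P_i$. With probability at least $1-C\eps$ it is zero or its kernel does not cross $\Delta_{P_i}$, and then its sign is constant on $U_{P_i}$. Take a union bound over the boundedly many choices of variable and positions. Outside an event of probability $C\eps$, changing one variable never changes the sign of $f$ on $\prod_iU_{P_i}$, so this sign is constant. Multilinearity extends it to the convex hulls.

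\emph{The sign zero.} A uniform point of a random part is uniform in $A$. So if $f$ vanishes on at most a fraction $r\eps$ of $A^p$, its sign on the product is a nonzero constant with probability at least $1-C\eps$. This applies to $\mathbf a\mapsto w_{\mathbf a}(z)$ for any fixed $z\ne0$, and to $\tau\mapsto w_{a,\tau}(b)$ for any distinct $a,b\in A$. Indeed, we start from independent vectors, and each added random vector falls in the span of its predecessors with probability at most $\eps$.

\emph{Conclusion.} Conditioning on $P_i$ for each $i$, we see that the expected total number of pairs $a\ne b$ in the $P_i$ for which the second form does not have a constant nonzero sign is at most $C\eps m^2$. By Markov's inequality, some outcome has at most twice this number of such pairs and gives the first form a constant nonzero sign. Replace $z$ by $-z$ if necessary, and shrink each $P_i$ to $m$ elements.
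\end{proof}

\begin{lemma}[Refinement]\label{lem:refine}
Let $K\ge2$ and $1\le\kappa\le K/2^{r+1}$ be integers. Let $\mathcal A$ be an $\eps$-tangled system of size $m\ge16K$, with $0<\eps\le1/(100K)$, and put $g=\lfloor m/(8K)\rfloor$. For a suitable $C$, suppose that the concepts of every $C\eps$-tangled system of size $g$ contain a $\kappa$-ary search tree of depth $D$. Then the concepts of $\mathcal A$ contain one of depth $D+r$.
\end{lemma}
\begin{proof}
\emph{Ordered blocks.} Discard from $A_i$ the elements that are incomparable with more than $2\eps m$ others. At least $m/2\ge4Kg$ remain. List them in a linear extension of $\prec$, and form consecutive groups $G_1,\dots,G_{4K}$ of size $g$. Let $a\in G_s$ and $b\in G_t$ with $t\ge s+2$. Since $g\ge m/(16K)>4\eps m$, some element of $G_{s+1}$ is comparable with both, and so $a\prec b$.

Put $A_i^s=G_{4s-3}$ for $s\in[K]$, and choose a \emph{separator} $x_i^u\in G_{4u-1}$ for $u\in[K-1]$. For $\mathbf s\in[K]^r$ let $\mathcal A^{\mathbf s}=(A_1^{s_1},\dots,A_r^{s_r})$. By antisymmetry of the determinant, every tuple $\mathbf a$ of this system satisfies
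\begin{equation}\label{eq:sep}
w_{\mathbf a}(x_i^u)>0\ \text{ if }s_i\le u,\qquad w_{\mathbf a}(x_i^u)<0\ \text{ if }s_i>u.
\end{equation}

\emph{Few pairs stay tangled.} If $r=1$ there are no tangled pairs, so let $r\ge2$. Suppose that $(a,b)$ is tangled in the $i$-th set of $\mathcal A^{\mathbf s}$. It is then tangled in $\mathcal A$ as well, and there are $\tau,\tau'$ in $\mathcal A^{\mathbf s}$ with
\[
w_{a,\tau}(b)\le0\le w_{a,\tau'}(b).
\]
Some convex combination of these two functionals vanishes at both $a$ and $b$, and it still has the signs \eqref{eq:sep}, which determine $\mathbf s$. The functionals vanishing at $a$ and $b$ form a space of dimension $r-1$. By Fact~\ref{fact:count}(i), the pair is therefore tangled for at most $2(rK)^{r-2}$ vectors $\mathbf s$. The average number of tangled pairs in $\mathcal A^{\mathbf s}$ is thus at most
\[
\frac{2(rK)^{r-2}\,\eps m^2}{K^r}\le512\,r^{r-2}\eps g^2 .
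\]
Hence $\mathcal A^{\mathbf s}$ is $C\eps$-tangled for at least half of the vectors $\mathbf s$. Call these vectors good.

\emph{The tree.} If a subset of $[K]^p$ has density at least $\beta$, then at least $\beta K/2$ values of the first coordinate have a fibre of density at least $\beta/2$. Starting from the good vectors, we can therefore choose $\kappa$ values of $s_1$, for each of them $\kappa$ values of $s_2$, and so on, so that all resulting vectors are good. Attach to each a tree of depth $D$ from $\mathcal A^{\mathbf s}$. By \eqref{eq:sep}, the separators make this a search tree of depth $D+r$.
\end{proof}

\begin{proposition}\label{prop:spread}
There is a constant $B=B(d)$ with the following property. Let $\lambda>2d$ be an integer, and let $A\subset\R^{r+1}$ be $2^{-B\lambda}$-spread with $|A|\le2^{\lambda^2}$. Then $H(A)$ contains a $2^{\lambda-d}$-ary search tree of depth at least $(r/\lambda)\lg|A|-C$.
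\end{proposition}
\begin{proof}
Let $C_0\ge1$ be a common constant for Lemmas~\ref{lem:start} and~\ref{lem:refine}. Put $K=2^\lambda$ and $\eps=2^{-B\lambda}$. Choose $B$ so that, for every $\lambda$, this $\eps$ is small enough for Lemma~\ref{lem:start} and $C_0^{\lambda+1}\eps\le1/(100K)$. If $\eps^{r+1}|A|<2$, depth $0$ suffices.

Otherwise let $m_0=\lceil\eps^{r+1}|A|\rceil$ and $m_{j+1}=\lfloor m_j/(8K)\rfloor$, and stop at the first $J$ with $m_J<16K$. Since $1\le m_J\le m_0/K^J$, we have $J\le\lambda$. By Lemma~\ref{lem:refine} and downward induction on $j$, every $C_0^{j+1}\eps$-tangled system of size $m_j$ has a $2^{\lambda-d}$-ary search tree of depth $r(J-j)$. Lemma~\ref{lem:start} supplies such a system for $j=0$. Finally $m_0<(16K)^{J+1}$, so
\[
\lg|A|-(r+1)B\lambda\le(J+1)(\lambda+4)\le J\lambda+9\lambda.\qedhere
\]
\end{proof}

\section{From arbitrary domains to spread sets}\label{sec:reduce}

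The adversary first plays inside a subspace $V$ where the domain is spread. It then fixes the kernel of the target on $V$ and continues in the quotient. We need to know that the quotient retains enough concepts.

Let $V$ be a subspace of dimension $r+1\ge2$ that contains a point of the domain $X$. Call a hyperplane $W$ of $V$ \emph{generic} if, for all $y\in X$ and all $S\subseteq X$ with $V\cap\spn S=\{0\}$,
\[
y\in W+\spn S\quad\Longrightarrow\quad y\in\spn S.
\]
This asks only that $W$ avoid finitely many nonzero vectors, namely the nonzero $V$-components of the points $y\in V\oplus\spn S$. Write $X/W$ for the list of images of $X$ modulo $W$. The case $S=\emptyset$ shows that these images are nonzero.

\begin{lemma}\label{lem:quot}
If $W$ is generic, then $|H(X)|\le2(|X|+1)^r\,|H(X/W)|$.
\end{lemma}
\begin{proof}
Order $X$ with a point $x_0\in V$ first, and give $X/W$ the same order. Let $S$ be unbroken in $X$ and put $S_0=S\setminus\{x_0\}$. Then $x_0\notin\spn S_0$, so $\dim(V\cap\spn S_0)\le r$. As $S_0$ is independent, deleting at most $r$ of its elements leaves a set $S'$ with $V\cap\spn S'=\{0\}$. Genericity, applied to the subsets of $S'$, shows that $S'$ is unbroken in $X/W$. The set $S$ is determined by $S'$, the deleted elements, and whether $x_0\in S$. Now use Fact~\ref{fact:count}(ii).
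\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix an integer $\lambda>2d$ and put $\eps=2^{-B\lambda}$. We prove the following statement by induction on $n\le d$.
\begin{quote}
If $X$ is a domain in an $n$-dimensional space and $|X|\le2^{\lambda^2}$, then $H(X)$ contains a $2^{\lambda-d-n}$-ary search tree of depth at least $\lambda^{-1}\lg|H(X)|-C$.
\end{quote}

\emph{A spread subspace.} Choose $V$ of least dimension with $|X\cap V|\ge\eps^{n-\dim V}|X|$. If $\dim V=1$, which includes the case $n=1$, then $|X|\le\eps^{-n}$. Hence $\lg|H(X)|\le C\lambda$, and depth $0$ suffices. Otherwise write $\dim V=r+1$. By minimality, $X\cap V$ is $\eps$-spread in $V$. Proposition~\ref{prop:spread} gives a search tree in $H(X\cap V)$ of depth at least $(r/\lambda)\lg|X|-C$.

\emph{Extending a leaf.} Each leaf $h$ is realised by an open set of functionals on $V$, and so by one with a generic kernel $W$. Apply the induction hypothesis to $X/W$ after deleting parallel copies. With Lemma~\ref{lem:quot}, it gives a search tree in $H(X/W)\subseteq H(X)$ of arity $2^{\lambda-d-n+1}$ and depth at least
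\[
\lambda^{-1}\bigl(\lg|H(X)|-r\lg|X|\bigr)-C.
\]
Every leaf of this tree restricts to $h$ or $-h$ on $X\cap V$. By Lemma~\ref{lem:tree}(c), halving the arity makes all these restrictions equal. After negating the tree if necessary, they all equal $h$. Substitute this tree for the leaf $h$. Doing so at every leaf, and pruning to a common arity and depth, completes the induction.

\emph{Conclusion.} Let $L=\lg|H(X)|\ge1$ and $\lambda=2d+\lceil\sqrt L\,\rceil$. Then $|X|\le2^L\le2^{\lambda^2}$, and Lemma~\ref{lem:tree}(a) gives
\[
\Ldim(H(X))\ge(\lambda-2d)(L/\lambda-C)\ge L-C_d\sqrt L.
\]
The upper bound is Fact~\ref{fact:rec}.
\end{proof}

\section{The Boolean cube}\label{sec:cube}

Here we construct $2^{(1-o(1))n^2}$ weight vectors such that every large set of them is almost bisected by a point of the cube. In any fixed direction, the rank of a random member of the set is uniformly distributed, apart from ties. We show that this remains nearly true when the direction must come from a point on that member's own boundary.

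A distribution on $\{0,1\}^k$ is \emph{$D$-wise independent} if any $D$ coordinates are uniformly distributed.

\begin{fact}\label{fact:cube}
\begin{enumerate}[label=(\roman*)]
\item \cite{gowz} For all $J$ and $\gamma>0$ there is a $D$, independent of $k$, with the following property. Every $D$-wise independent distribution on $\{0,1\}^k$ gives every intersection of at most $J$ halfspaces a probability within $\gamma$ of its probability under the uniform distribution.
\item \cite{erdos} An affine function with nonzero coefficients on at least $R$ variables vanishes on at most a fraction $R^{-1/2}$ of $\{0,1\}^k$.
\end{enumerate}
\end{fact}

For large $n$ put
\[
k=n-\lceil\lg n\rceil,\qquad M=2^{\lceil\sqrt n\rceil},\qquad q=2^k/M,\qquad Q=\{0,\dots,q-1\}^{k+1}.
\]
Write a point of $\{0,1\}^n$ as $(x,y)$, where $x\in\{0,1\}^k$ and the remaining bits encode an integer $y$ in binary. For $w\in Q$ let $w(x)=w_0+\sum_{i=1}^kw_ix_i$, and let $h_w\in T_n$ be positive exactly when $w(x)\ge qy$. Put
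\[
X_w=\{x:\ q\text{ divides }w(x)\}.
\]
Since $0\le w(x)<nq$, every $x\in X_w$ gives a point $(x,w(x)/q)$ of the cube.

\begin{lemma}\label{lem:good}
For fixed $D$ and large $n$ there is a set $G\subseteq Q$, with $|G|\ge|Q|/2$, such that for every $w\in G$ the uniform distribution on $X_w$ is within total variation distance $2n^DM^{-1/3}=o(1)$ of a $D$-wise independent distribution.
\end{lemma}
\begin{proof}
Let $w$ be uniform in $Q$. For $x\ne x'$, the difference $w(x)-w(x')$ has a coefficient $\pm1$ and does not involve $w_0$. So the residues of the $w(x)$ modulo $q$ are uniform and pairwise independent.

Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. The sum $\sum_{x\in X_w}\chi_S(x)$ has variance at most $M$. Its mean is $M$ if $S=\emptyset$ and $0$ otherwise. There are at most $n^D$ sets with $|S|\le D$, so by Chebyshev's inequality all their sums are within $M^{2/3}$ of their means with probability $1-o(1)$. Let $G$ be this event.

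For $w\in G$, let $f$ be the density of the uniform distribution on $X_w$ relative to that on the cube. With sums over $1\le|S|\le D$, its Fourier coefficients satisfy $\beta:=\sum|\hat f(S)|\le2n^DM^{-1/3}$. As in \cite{agm}, we cancel them:
\[
f'=\frac{f+\beta-\sum\hat f(S)\chi_S}{1+\beta}.
\]
This is a $D$-wise independent density, and $f'\ge f/(1+\beta)$. The distance between the two distributions is therefore at most $\beta$.
\end{proof}

\begin{lemma}[Bisection]\label{lem:bisect}
Fix $0<\delta<\frac12$. There are a constant $R$ and, for large $n$, a set $G\subseteq Q$ with $|G|\ge|Q|/2$ such that the following holds. For every $A\subseteq G$ with $|A|\ge R(nq)^R$, there is a point of the cube at which the fraction of $w\in A$ with $h_w$ positive lies in $[\frac12-\delta,\frac12+\delta]$.
\end{lemma}
\begin{proof}
\emph{A test polynomial.} Choose $\psi(p)=\sum_{j=0}^Jc_jp^j$ with $\int_0^1\psi=1$ and with $\psi(p)\le0$ for $p\in[0,1]$ outside $[\frac12-\delta,\frac12+\delta]$. A positive multiple of $(\delta^2-(p-\frac12)^2)(p(1-p))^\ell$, with $\ell$ large, will do. Put $\Lambda=\sum_jj|c_j|$ and $\gamma=1/(10\Lambda)$. Take $D$ from Fact~\ref{fact:cube}(i), $G$ from Lemma~\ref{lem:good}, and an integer $R$ with $R^{-1/2}+R^{-1}\le\gamma$. For $w\in A$ define
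\[
p(w,x)=\Pr_{w'\in A}[w'(x)\ge w(x)],\qquad \tau(w,x)=\Pr_{w'\in A}[w'(x)=w(x)].
\]

\emph{Uniform directions.} Let $w\in A$, $x\in\{0,1\}^k$ and $U\in[0,1]$ be independent and uniform. For each fixed $x$, the variable $p-U\tau$ is uniform on $[0,1]$. Since $\psi$ is $\Lambda$-Lipschitz there,
\[
\E\,\psi(p)\ge1-\Lambda\,\E\tau.
\]
For each $w$, at most $(nq)^R\le|A|/R$ vectors $w'$ differ from it in fewer than $R$ of the coordinates $1,\dots,k$. Fact~\ref{fact:cube}(ii) applies to $w'-w$ for all other $w'$. Hence $\E\tau\le\gamma$.

\emph{Boundary directions.} For fixed $w$ and $1\le j\le J$, the function $x\mapsto p(w,x)^j$ is an average of indicators of intersections of $j$ halfspaces. For large $n$, drawing $x$ uniformly from $X_w$ therefore changes its expectation by at most $2\gamma$. It follows that
\[
\E_{w\in A}\,\E_{x\in X_w}\,\psi(p(w,x))\ge1-3\gamma\Lambda>0.
\]
So some $w\in A$ and $x\in X_w$ have $|p(w,x)-\frac12|\le\delta$. At the point $(x,w(x)/q)$, the fraction of positive labels is exactly $p(w,x)$.
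\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
By Lemma~\ref{lem:bisect}, Fact~\ref{fact:rec} and induction on $t$, every $A\subseteq G$ with $|A|\ge R(nq)^R(\frac12-\delta)^{-t}$ satisfies $\Ldim\{h_w:w\in A\}\ge t$. We have $\lg|G|=(1-o(1))n^2$ and $\lg(R(nq)^R)=O_\delta(n)$. Thus
\[
\liminf_{n\to\infty}\frac{\Ldim(T_n)}{n^2}\ge\frac{1}{-\lg(\frac12-\delta)},
\]
and the right-hand side tends to $1$ as $\delta\to0$. In the other direction, Fact~\ref{fact:count}(i) gives $\lg|T_n|\le n^2+1$.
\end{proof}

\section{Arbitrary dimension}\label{sec:all}

All constants in this section are absolute. The adversary now draws its target from a prior. We first give a condition on the prior that forces many mistakes, then construct such a prior for one layer, and finally combine the layers.

\subsection{From volume to mistakes}

Talagrand's inequality \cite{talagrand} states that a random vector $Y\in\R^k$ can be coupled with a standard Gaussian vector $g$ so that $\E|Y-g|^2$ is at most twice the relative entropy of $Y$ with respect to $g$.

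\begin{lemma}\label{lem:transport}
Let $Z\in\R^k$ be a bounded random vector with density at most $\rho^{-k}$. It can be coupled with a standard Gaussian vector $g$ so that $\E\langle g,Z\rangle\ge k\rho/5$.
\end{lemma}
\begin{proof}
The vector $Y=\sqrt{2\pi e}\,Z/\rho$ has density at most $(2\pi e)^{-k/2}$, so twice its relative entropy is at most $\E|Y|^2-k$. Expanding $\E|Y-g|^2$ in Talagrand's inequality gives $\E\langle g,Y\rangle\ge k$. Finally, $\sqrt{2\pi e}<5$.
\end{proof}

\begin{proposition}\label{prop:volume}
Let $X$ be a finite set, and let $a_x\in\R^k$ satisfy $|a_x|\le1$ for $x\in X$. Let $\alpha,\delta>0$. Suppose that the random pair $(h,s)\in\{\pm1\}^X\times[-1,1]^X$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item On any $t$ points, $h$ takes at most $(e(t+k)/k)^k$ patterns.
\item In every outcome, $s_x\ne h(x)$ for at most $\delta|X|$ points $x$.
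\item The vector $Z=\avg_xs_xa_x$ has density at most $(k/\alpha)^k$.
\end{enumerate}
Let $T$ be an integer with $2k\le T\le\alpha k/(120\sqrt\delta)$. Draw $T$ uniform points of $X$, independently of each other and of $(h,s)$, and label them by $h$. Then every learner, even one that knows the points in advance, makes at least $10^{-5}\alpha^2k\ln(T/k)$ expected mistakes.
\end{proposition}
\begin{proof}
\emph{One posterior.} Condition on the first $t$ points and their labels. Let $\pi$ be the probability of these labels given the points. Under the posterior, let $y_x$ be a most likely label of $x$, and put
\[
p_x=\Pr[h(x)\ne y_x]\le\tfrac12,\qquad q_x=\Pr[s_x\ne h(x)].
\]
The posterior density of $Z$ is at most $(k/\alpha)^k/\pi$. Take the coupling of Lemma~\ref{lem:transport} and extend it to $(h,s)$ by drawing $g$ conditionally on $Z$. Each $\gamma_x=\langle g,a_x\rangle$ is a centred Gaussian of variance at most $1$, so
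\[
\frac\alpha5\,\pi^{1/k}\le\avg_x\E[(s_x-y_x)\gamma_x]
\le2\avg_x\E\bigl[|\gamma_x|\,(\mathbf 1[h(x)\ne y_x]+\mathbf 1[s_x\ne h(x)])\bigr].
\]
For an event $F$ of probability $p>0$, Jensen's inequality gives $\exp(\theta\,\E[|\gamma_x|\mid F])\le2e^{\theta^2/2}/p$ for $\theta>0$. Optimising in $\theta$ yields $\E[|\gamma_x|\mathbf 1_F]\le p\sqrt{2\ln(2/p)}$. For $p\le\frac12$ this is at most $2\sqrt{p\,\eta(p)}$, where $\eta$ is the binary entropy in nats. For the second indicator, Cauchy--Schwarz gives the bound $\sqrt{q_x}$, and $\avg_xq_x\le\delta$. Therefore
\begin{equation}\label{eq:post}
\frac\alpha5\,\pi^{1/k}\le4\avg_x\sqrt{p_x\,\eta(p_x)}+2\sqrt\delta.
\end{equation}

\emph{One round.} Now average over the first $t$ points and labels. Put $I_t=\E\ln(1/\pi)$ and $\eps_t=\E\avg_xp_x$. Later points are independent of the target, so every learner errs in round $t+1$ with probability at least $\eps_t$. The chain rule for entropy and property (i) give
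\[
I_{t+1}-I_t=\E\avg_x\eta(p_x),\qquad I_t\le k\ln\frac{e(t+k)}k .
\]
By Jensen's inequality, $\E\,\pi^{1/k}\ge e^{-I_t/k}\ge k/(e(t+k))$. For $t<T$, the assumptions on $T$ give $2\sqrt\delta\le\alpha k/(10e(t+k))$. Thus \eqref{eq:post} and Cauchy--Schwarz imply
\[
\sqrt{\eps_t\,(I_{t+1}-I_t)}\ge\frac{\alpha k}{40e(t+k)}.
\]

\emph{All rounds.} Put $\ell=\ln(1+T/k)\ge1$, so that $I_T\le2k\ell$. Summing over $0\le t<T$ and using Cauchy--Schwarz once more,
\[
\Bigl(\frac{\alpha k\ell}{40e}\Bigr)^2\le I_T\sum_{t<T}\eps_t\le2k\ell\sum_{t<T}\eps_t .
\]
The claim follows because $3200e^2<10^5$.
\end{proof}

\subsection{A prior for one layer}

In this subsection $X$ indexes $N=mn$ affine functions
\[
\ell_x(w)=\langle v_x,w\rangle+b_x\qquad(w\in\R^n).
\]
We assume that their zero sets are distinct and that the vectors $v_x$ can be partitioned into $m$ bases of $\R^n$. The concepts are the sign patterns of these functions at points where none vanishes.

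\begin{lemma}[Normalisation, after Forster]\label{lem:forster}
After a linear change of coordinates and a positive rescaling of each $\ell_x$, we have $\sum_xv_xv_x^{\top}=I$ and $|v_x|^2\le2/m$ for all $x$.
\end{lemma}
\begin{proof}
For an invertible matrix $A$, put $F(A)=\sum_x\ln|Av_x|^2-m\ln((\det A)^2)$ and $u_x=Av_x/|Av_x|$. Hadamard's inequality, applied to each of the $m$ bases, shows that $F$ is bounded below. Suppose that a unit vector $\theta$ has $\sum_x\langle u_x,\theta\rangle^2<m/2$. Then replacing $A$ by $(I+\theta\theta^{\top})^{1/2}A$ lowers $F$ by at least $m(\ln2-\frac12)$. After finitely many replacements, all eigenvalues of $M=\sum_xu_xu_x^{\top}$ are at least $m/2$. The vectors $M^{-1/2}u_x$ are as required.
\end{proof}

Assume this normalisation from now on. Call $B\subseteq X$ \emph{independent} if its vectors $v_x$ are independent, and let $\Gamma(B)$ be their Gram determinant. Put
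\[
\cl(B)=\{y\in X:\ \ell_y\in\spn(\ell_x:x\in B)\}.
\]
For independent $B$, these are the hyperplanes that contain the intersection of the hyperplanes of $B$. All $N$ hyperplanes may pass through one point. Even so, the next lemma finds many intersections, of codimension proportional to $n$, that lie on few of them.

\begin{lemma}[Small closures]\label{lem:closure}
Let $j=\lfloor n/3\rfloor$ and $k=\lceil(j+1)/8\rceil$, so that $n/24\le k\le n$. Let $\mathcal B$ be the family of independent $k$-sets $B$ with $|\cl(B)|\le9k\sqrt m$. Then
\[
\sum_{B\in\mathcal B}\Gamma(B)\ge2^{-11k}\binom nk.
\]
\end{lemma}
\begin{proof}
\emph{A random basis.} Given $x_1,\dots,x_i$, let $P_i$ be the projection onto the orthogonal complement of their vectors, and choose $x_{i+1}=x$ with probability $|P_iv_x|^2/(n-i)$. A sequence $(x_1,\dots,x_i)$ then has probability
\[
\frac{\Gamma(\{x_1,\dots,x_i\})}{n(n-1)\cdots(n-i+1)},
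\]
which is invariant under permutations.

If $x\notin B$ and $B\cup\{x\}$ is independent, define the \emph{$B$-class} of $x$ as $[x]_B=\cl(B\cup\{x\})\setminus\cl(B)$. Two $B$-classes are equal or disjoint. Call a class \emph{large} if it has more than $9\sqrt m$ elements.

\emph{Two classes are seldom both large.} Condition on $B_1=\{x_1,\dots,x_j\}$ and $B_2=\{x_{j+1},\dots,x_{2j}\}$, and consider $x=x_{2j+1}$. Since $n-2j\ge n/3$, each value of $x$ has probability at most $6/N$. Each $(B_1\cup B_2)$-class $Y$ has probability at most $3/n$. Indeed, the projections $P_{2j}v_y$ for $y\in Y$ are parallel to one unit vector $\theta$, and $\sum_y\langle v_y,\theta\rangle^2\le1$.

Both $[x]_{B_1}$ and $[x]_{B_2}$ lie in the class $Y$ of $x$, and they meet only in $x$. To see the latter, suppose that $\ell_y=c_1\ell_x+f_1=c_2\ell_x+f_2$ with $f_i$ in the span of the functions of $B_i$. Independence gives $f_1=f_2=0$, and then $y=x$ because the zero sets are distinct.

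Let $\sigma_Y$ and $\tau_Y$ count the large $B_1$-classes and the large $B_2$-classes in $Y$. At most $\sigma_Y\tau_Y$ elements of $Y$ have both classes large. Moreover, $\sum_Y\sigma_Y$ and $\sum_Y\tau_Y$ are at most $N/(9\sqrt m)$. The probability that both classes of $x$ are large is therefore at most
\[
\sum_Y\min\Bigl(\frac3n,\frac{6\sigma_Y\tau_Y}N\Bigr)
\le\sqrt{\frac{18}{nN}}\sum_Y\sqrt{\sigma_Y\tau_Y}
\le\sqrt{\frac{18}{nN}}\cdot\frac N{9\sqrt m}<\frac12 .
\]
Removing the conditioning and using symmetry, $[x]_{B_1}$ is not large with probability at least $\frac14$.

\emph{Selecting $k$ elements.} Put $S=\{x_1,\dots,x_{j+1}\}$, and call $x\in S$ \emph{light} if $[x]_{S\setminus\{x\}}$ is not large. By symmetry, the expected fraction of light elements is at least $\frac14$. So with probability at least $\frac18$ there are at least $k$ of them. By symmetry again, all elements of $B=\{x_1,\dots,x_k\}$ are light with probability at least $2^{-3}2^{-(j+1)}\ge2^{-11k}$.

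For $y\in\cl(B)$, the expansion of $\ell_y$ has a nonzero coefficient on some $x\in B$, and then $y\in[x]_{S\setminus\{x\}}$. Hence $B\in\mathcal B$ whenever its elements are all light. Each $k$-set $B$ occurs with probability $\Gamma(B)/\binom nk$, which proves the lemma.
\end{proof}

\begin{proposition}\label{prop:layer}
There are constants $m_0$ and $c_0>0$, and integers $T(n,m)$, with the following property. If $m\ge m_0$, there is a prior on the concepts under which every learner makes at least $c_0n\ln m$ expected mistakes on $T(n,m)$ independent uniform points of $X$, even if it knows the points in advance.
\end{proposition}
\begin{proof}
\emph{Step 1: a section of dimension $k$.} For a $k$-set $J\subseteq[n]$, let $v_{B,J}$ be the matrix of the $J$-coordinates of the vectors of $B$. By the Cauchy--Binet formula and Lemma~\ref{lem:closure}, some $J$ satisfies
\[
\sum_{B\in\mathcal B}(\det v_{B,J})^2\ge2^{-11k}.
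\]
Fix the coordinates of $w$ outside $J$, and multiply all the functions by $\sqrt{m/2}$. They become affine functions $\ell_x(u)$ on $\R^k$, with linear parts $a_x$ of norm at most $1$. Write $a_B$ for the matrix with rows $a_x$, $x\in B$. Since $|\det a_B|\le1$,
\begin{equation}\label{eq:dets}
\sum_{B\in\mathcal B}|\det a_B|\ge\sum_{B\in\mathcal B}(\det a_B)^2\ge(m/2)^k\,2^{-11k}.
\end{equation}

If $\det a_B\ne0$, the common zero set of $B$ in $\R^n$ projects bijectively onto the coordinates outside $J$. No function outside $\cl(B)$ vanishes identically on that set. So, for generic values of the fixed coordinates, each such $B$ defines a vertex in $\R^k$ at which exactly the functions of $\cl(B)$ vanish. We may also assume that no $\ell_x$ is identically zero on $\R^k$. Let $\mathcal U$ be the set of vertices arising from $\mathcal B$, and let $X_u$ index the functions that vanish at $u$. For $u\in\mathcal U$,
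\[
|X_u|\le9k\sqrt m\le\delta N,\qquad\text{where }\delta=9/\sqrt m.
\]

\emph{Step 2: tiles.} For $u\in\mathcal U$ define the zonotope
\[
\Omega_u=\Bigl\{\avg_xs_xa_x:\ s\in[-1,1]^X,\ s_x=\sgn\ell_x(u)\text{ for }x\notin X_u\Bigr\}.
\]
If $z\in\Omega_u$ and $z'\in\Omega_{u'}$ have coefficient vectors $s$ and $s'$, then
\[
\langle z-z',u-u'\rangle=\avg_x(s_x-s'_x)\bigl(\ell_x(u)-\ell_x(u')\bigr)\ge0,
\]
because every term is nonnegative. Different tiles are thus weakly separated by a hyperplane, and they overlap in measure zero. The volume formula for zonotopes \cite{shephard} gives
\[
\operatorname{vol}\Omega_u=(2/N)^k\sum_{B\subseteq X_u,\ |B|=k}|\det a_B|.
\]
By \eqref{eq:dets}, the union of the tiles has volume at least $(2^{-11}/n)^k\ge(\alpha/k)^k$, where $\alpha=2^{-16}$.

\emph{Step 3: the prior.} Draw $Z$ uniformly from this union. Let $\Omega_u$ be its tile, and let $s$ be the coefficient vector of least norm that represents $Z$ in that tile. Let $h$ be the sign pattern of a fixed chamber of $\R^k$ adjacent to $u$. Then $h(x)=s_x$ outside $X_u$. Together with Fact~\ref{fact:count}(i), this verifies the three hypotheses of Proposition~\ref{prop:volume}. Apply it with $T=k\lfloor\alpha m^{1/4}/360\rfloor$. For large $m$ we have $T\ge2k$ and $\ln(T/k)\ge\frac15\ln m$. Since $k\ge n/24$, the result follows.
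\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

The maximality in the definition of the layers gives $\mu_1\ge\mu_2\ge\dots\ge1$. It also shows that the images of $X_i$ span $V_i/V_{i-1}$, and that a $p$-dimensional subspace of this quotient contains at most $\mu_ip$ of them.

\emph{Upper bound.} Write $\mu(x)=\mu_i$ for $x\in X_i$. An independent set $S$ has at most $\dim V_i$ elements in $V_i$ for each $i$. Since the $\mu_i$ are nonincreasing and at least $1$, it follows that $\prod_{x\in S}\mu(x)\le\prod_i\mu_i^{n_i}$. By Fact~\ref{fact:count}(ii), $|H(X)|$ is at most the number of independent sets. Hence
\[
|H(X)|\le\prod_i\mu_i^{n_i}\sum_{S\subseteq X}\prod_{x\in S}\frac1{\mu(x)}
=\prod_i\mu_i^{n_i}\Bigl(1+\frac1{\mu_i}\Bigr)^{\mu_in_i}\le2^{\Phi(X)}.
\]

\emph{The sequence.} Edmonds' packing theorem \cite{edmonds} states that a matroid of rank $n$ on a set $E$ has $m$ disjoint bases if $|E\setminus S|\ge m(n-\operatorname{rank}S)$ for all $S\subseteq E$. So $X_i$ contains $m_i=\lfloor\mu_i\rfloor$ disjoint bases of $V_i/V_{i-1}$. Let $X_i'$ be their union.

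The adversary presents one block of points for each layer, in order. If $m_i\ge m_0$, block $i$ consists of $T(n_i,m_i)$ independent uniform points of $X_i'$. Otherwise it consists of one of the bases. The blocks are independent of each other and of the target.

\emph{The target.} Call a functional on $V_i$ \emph{regular} if it is nonzero on every point of $X\cap V_i$ and on every nonzero vector $y-tx\in V_i$ with $x,y\in X\setminus V_i$ and $t\in\R$. There are finitely many such vectors. We construct regular functionals $w_i$ on $V_i$, each extending the previous one, starting from $w_0=0$.

The extensions of $w_{i-1}$ to $V_i$ form an affine space of dimension $n_i$. The regular ones are dense in it, since a forbidden vector that lies in $V_{i-1}$ was already forbidden for $w_{i-1}$. Each $x\in X_i'$ defines an affine function $w\mapsto w(x)$ on this space, whose linear part is the image of $x$ in $V_i/V_{i-1}$. These functions have distinct zero sets. Otherwise, for some $x\ne y$, a vector $y-tx$ would lie in $V_{i-1}$ and be annihilated by $w_{i-1}$. This vector is nonzero because $X$ is a domain, which contradicts regularity.

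If $m_i\ge m_0$, draw the labels of $X_i'$ from the prior of Proposition~\ref{prop:layer}. Otherwise give the chosen basis independent uniform labels. In both cases let $w_i$ be a regular extension with these labels. The last functional defines the target in $H(X)$.

\emph{Counting mistakes.} Condition on $w_{i-1}$ and on the points in all blocks other than block $i$. Every learner then makes at least $c_0n_i\ln m_i$ expected mistakes in block $i$ if $m_i\ge m_0$, and at least $n_i/2$ otherwise. Both quantities are at least $c\,n_i\lg(e\mu_i)$ for an absolute $c>0$. The total is at least $c\,\Phi(X)$.

This holds in particular for the learner that is Bayes optimal for each sequence. Hence some fixed sequence forces $c\,\Phi(X)$ expected mistakes on every learner, on average over the target. The Bayes learner never errs on a repeated point, so we may delete repetitions and append the missing points to obtain an ordering of $X$. Applying the bound to an optimal deterministic learner gives $\Ldim(H(X))\ge c\,\Phi(X)$. \qed

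\section{Implications for learners}\label{sec:impl}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) By \cite{filmus}, $2\RL(H)$ is the largest expected depth of a leaf reached by fair coin flips in a tree shattered by $H$. Complete trees show that this is at least $\Ldim(H)$. The expected depth equals the entropy of the leaf in bits, so it is at most $\lg|H|$. Now apply Theorems~\ref{thm:fixed} and~\ref{thm:cube}.

(b) A proper subspace of dimension $p$ contains at most $p$ points of $X$. We may therefore take a single layer, with $\mu_1=N/d$.

(c) There are at most $d|X|$ possible values $\mu$ for each $\mu_i$. In the quotient by $V_{i-1}$, a set $S$ of density greater than $\mu$ exists exactly when the submodular function $\mu\operatorname{rank}(S)-|S|$ has a negative minimum. Submodular functions can be minimised in polynomial time \cite{gls}. Starting from one point and repeatedly passing to a denser set thus finds each layer, and hence $\Phi(X)$, in polynomial time.
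\end{proof}

\begin{remark}[An error term is necessary]
Three lines through the origin of a plane give a class of size $6$ and Littlestone dimension $2$. The dimension is additive over products \cite{daga}. A direct sum of $d/2$ copies therefore has $\Ldim=d$ and $\lg|H|=(d/2)\lg6$. So the error term in Theorem~\ref{thm:fixed} must depend on $d$, and the ratio $\Ldim/\lg|H|$ need not tend to $1$ when the dimension grows.
\end{remark}

\section{Conclusion}\label{sec:concl}

For halfspaces on a finite domain, the number of concepts determines the optimal mistake bound up to an absolute constant factor. In fixed dimension, and on the Boolean cube, it determines the leading term. In those two settings halving is asymptotically optimal among deterministic learners, and randomisation saves a factor of two. Both phenomena were exhibited for intervals in \cite{daga}, and neither depends on the order structure of intervals.

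\subsection{Limitations and open problems}

Our bounds are asymptotic rather than exact, and the constant $c$ in Theorem~\ref{thm:all} is very small. They concern the class of all halfspaces on a domain; the singletons show that they fail for subclasses. We give no efficient implementation of halving. Three questions remain.
\begin{enumerate}[label=(\arabic*)]
\item Can the error term in Theorem~\ref{thm:fixed} be replaced by a constant depending only on $d$, as on the moment curve?
\item Does $\Ldim(H(X))/\lg|H(X)|$ tend to $1$ whenever $d^{-1}\lg|H(X)|\to\infty$? This would cover the leading terms of both Theorem~\ref{thm:fixed} and Theorem~\ref{thm:cube}.
\item Is there a learner that makes $O(\Phi(X))$ mistakes and runs in time polynomial in the description of $X$?
\end{enumerate}

\end{document}
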